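# Ring Reservoirs Attain the Entropy–Contraction Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The stationary state of a contractive echo state network of width $N$ has dimension at most $\min\{N,h/|\chi|\}$, where $h$ is the input entropy rate and $\chi$ is the contraction exponent. We ask which recurrent matrices make this an equality for the tanh network. For a ring of any width, driven by an i.i.d. or positive Markov input whose symbols every neuron distinguishes, we prove that the dimension is exactly $\min\{N_0,h/|\chi|\}$. Here $N_0$ counts neurons up to an explicit sign symmetry. There is no separation hypothesis and no exceptional set of weights. Conversely, a feedback loop shorter than $N$ makes the bound strict for an open set of input encodings. The ring law follows from a Kaplan–Yorke formula for nonlinear diagonal analytic iterated function systems, valid in every dimension, with overlaps and with repeated Lyapunov exponents.

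## 1 Introduction

Singh, Nampalle and Raman [20] treat a contractive echo state network (ESN) with finitely many input symbols as an iterated function system (IFS). They prove that its stationary state law satisfies

$$\overline{\dim}_I(\mu)\le\min\{N,\ h/|\chi|\},\tag{1}$$

with equality for similarities under the open set condition. A tanh network is not made of similarities, and its branches can overlap heavily. This paper asks: *which recurrent matrices, if any, make (1) exact for the nonlinear network?* The answer is the ring, an architecture that Rodan and Tiňo [18] studied for its simplicity.

Fractal descriptions of recurrent networks appear earlier in [21]. The entropy approach to overlaps is due to Hochman [9], and the self-similar case on the line is now settled [11, 15]. Affine systems in higher dimensions are treated in [13, 17]. The closest result to ours is Rapaport's formula for homogeneous diagonal affine measures with distinct exponents [17]. For nonlinear maps, exact formulas are known on the line [16] and for holomorphic systems [7] under exponential separation. They are also known for dominated planar systems under strong separation [12], and for almost every parameter in transversal families [6]. Separation criteria for conformal systems are given in [2, 10]. These results do not cover a prescribed tanh ring, which is nonlinear, non-conformal and possibly overlapping, and has $N$ equal exponents.

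**Why nonlinearity helps.** A long composition of tanh maps retains its earliest inputs in its curvature. If entropy is lost, two input words act almost tangentially, but their curvature keeps them from acting identically. The discrepancy forces magnifications of $\mu$ to be periodic. Fluctuations between the gains of different neurons then spread the periods over all directions, so $\mu$ has full dimension.

**Contributions (informal).** (i) We compute the state dimension of tanh rings and show that no other network with feedback always attains (1). (ii) We prove measure and set dimension formulas for diagonal analytic IFSs. (iii) We obtain a necessary and sufficient criterion for full-dimensional ring states. All proofs are in Appendix A.

## 2 Setup: Permutation Reservoirs and Rings

### 2.1 Model and inputs

We use the ESN without leak on $X=[-1,1]^N$:

$$X_{t+1}=F_{U_t}(X_t),\qquad F_s(x)=\tanh(Wx+a(s)),\qquad\|W\|<1.$$

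The *encoding* $a(s)\in\mathbb R^N$ combines input weights and bias. The input $(U_t)_{t\in\mathbb Z}$ is a stationary Markov chain with positive transition probabilities on a finite alphabet $\Sigma$, $|\Sigma|\ge2$. This includes fully supported i.i.d. inputs.

Write $h$ for the entropy rate, $\mu$ for the law of the stationary state $X_0$, and $K=\operatorname{supp}\mu$ for the reachable set. As in [20], $\chi$ is the almost sure limit of $\frac1n\log\operatorname{Lip}(F_{U_{n-1}}\circ\dots\circ F_{U_0})$.

**Assumption 2.1 (Permutation reservoir).** *There are a permutation $\pi$ and weights $0<|w_i|<1$ with $(Wx)_i=w_ix_{\pi(i)}$. Each function $s\mapsto a_i(s)$ is injective.*

For scalar inputs, injectivity means that no input weight vanishes. The reservoir is a *ring* if $\pi$ is a single cycle.

**Definition 2.2 (Twins).** *Neurons $i,j$ are twins if there are signs $\epsilon_t\in\{\pm1\}$ such that, for all $t\ge0$,*

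$$a_{\pi^tj}=\epsilon_t\,a_{\pi^ti},\qquad w_{\pi^tj}=\epsilon_t\epsilon_{t+1}\,w_{\pi^ti}.$$

*We write $N_0$ for the number of classes of this equivalence relation.*

Since tanh is odd, iteration from the origin shows that twins satisfy $x_j=\epsilon_0x_i$ on $K$. Outside finitely many proper linear subspaces of encodings, $N_0=N$.

### 2.2 Notions of dimension

A measure is *exact dimensional* if its local dimension exists and equals a constant $\dim\mu$ almost everywhere. For compactly supported measures, this constant is also the Hausdorff dimension and the information dimension [22]. We use one further result on dimension: for a direct product of $C^1$ conformal IFSs, the projection of any ergodic shift-invariant measure is exact dimensional [5, Theorem 2.11].

## 3 Which Reservoirs Attain the Bound

**Theorem 3.1 (Exact dimension of a ring).** *For every ring satisfying Assumption 2.1, $\mu$ is exact dimensional and*

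$$\dim\mu=\min\Big\{N_0,\ \frac h{|\chi|}\Big\},\qquad \chi=\frac1N\sum_{i=1}^N\Big(\log|w_i|+\mathbb E\log\big(1-(X_0^i)^2\big)\Big).$$

*All $N$ Lyapunov exponents equal $\chi$.*

In particular, the tangent-exponent proxy used empirically in [20] is exact for rings without twins.

For the converse, give $W$ the directed graph with an edge $j\to i$ whenever $W_{ij}\ne0$. Loops count as cycles of length one.

**Theorem 3.2 (Short feedback loops lose dimension).** *Suppose that $\|W\|<1$ and that the shortest directed cycle of $W$ has length $\ell<N$. For every $\eta>0$ there are an alphabet and a nonempty open set of encodings for which uniform i.i.d. input gives*

$$h/|\chi|\ge N,\qquad\overline{\dim}_I(\mu)\le\overline{\dim}_M(K)\le\ell+\eta.$$

If the shortest cycle has length $N$, the matrix is a ring, since any additional edge creates a shorter cycle. If there is no cycle, the state depends only on the last $N$ symbols. So, among networks with feedback, **rings are exactly those that attain (1) for almost every encoding of every alphabet.**

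## 4 Exact Dimension Laws for Diagonal Analytic Systems

After $N$ steps, each signal in a ring returns to its starting neuron. The $N$-step maps therefore act coordinatewise, which leads to the following class.

Let $\mathcal A$ be finite, and let $f_s(x)=(f_s^1(x_1),\dots,f_s^N(x_N))$ for $s\in\mathcal A$. Each $f_s^i$ maps $[-1,1]$ into itself, is real analytic on a neighbourhood of it, and satisfies $0<|(f_s^i)'|<1$. Operations on vectors, including differentiation and inequalities, are coordinatewise. For a word $v=v_0\cdots v_{n-1}$, put

$$f_v=f_{v_{n-1}}\circ\dots\circ f_{v_0},\qquad\Theta_{v,y}(z)=\frac{f_v(z)-f_v(y)}{f_v'(y)}.$$

Along the prefixes of $\omega\in\mathcal A^{\mathbb N}$, the chain rule expresses $\log\Theta'_{v,y}$ as the partial sums of a geometrically convergent series on a complex neighbourhood of $X$. Hence $\Theta_{v,y}$ converges to an analytic *linearizer* $\Theta_{\omega,y}$. The convergence is uniform in $(\omega,y)$, together with derivatives. Changing $y$ changes the linearizer by an affine map.

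**Assumption 4.1.**

*(a) In each coordinate, the maps $f_s^i$ have no common fixed point.*

*(b) In each coordinate, $\omega\mapsto\Theta^i_{\omega,0}$ is injective.*

*(c) For $i\ne j$, no relation $\Phi(x_i)=\Phi^*(x_j)$ with $\Phi,\Phi^*$ nonconstant and analytic on $[-1,1]$ holds throughout the attractor $K$.*

Condition (b) is the dual separation condition of [2, 10], restricted to infinite words. It allows the pieces of $K$ to overlap.

Drive the system by a stationary Markov chain on $\mathcal A$ with positive transitions and entropy rate $h$. Define

$$\lambda_i=-\mathbb E\log|(f^i_{U_0})'(X_0^i)|,\qquad \mathsf P(b)=\lim_n\frac1n\log\sum_{v\in\mathcal A^n}\prod_i|(f_v^i)'(0)|^{b_i}.$$

**Theorem 4.2 (Kaplan–Yorke formula).** *Under Assumption 4.1, $\mu$ is exact dimensional and*

$$\dim\mu=\max\{|b|_1:\ b\in[0,1]^N,\ \langle b,\lambda\rangle\le h\},\tag{2}$$

$$\dim_HK=\dim_MK=\max\{|b|_1:\ b\in[0,1]^N,\ \mathsf P(b)\ge0\}.\tag{3}$$

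The exponents need not be distinct. For tanh networks, the hypotheses hold automatically.

**Theorem 4.3 (Rigidity of tanh).** *Under Assumption 2.1, let $p$ be the order of $\pi$. The $p$-step maps, restricted to one neuron from each twin class, satisfy Assumption 4.1. Formulas (2) and (3) for this system give $\dim\mu$ and $\dim_HK=\dim_MK$ for the reservoir.*

Several ideas in the proofs have precedents. Partitions adapted to the exponents are used in [17]. Obtaining extra invariance by comparing nearby trajectories follows the philosophy of exponential drift [3]. Reading weights from the poles of tanh goes back to Fefferman [4]. Lemma A.2 adapts classical cocycle arguments [14, 19].

## 5 A Sharp Criticality Principle for Ring Design

Consider the simple cycle reservoir with $w_i=r\in(0,1)$, scalar symbols $s\in[-1,1]$, and $a_i(s)=\kappa v_is$. Suppose that $\kappa>0$, that $0<|v_i|\le1$, and that no nontrivial rotation of $v$ equals $\pm v$. Then $N_0=N$. The necessary threshold of [20] is $r_c=e^{-h/N}$, with entropy in nats.

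**Corollary 5.1.** *This reservoir has $\dim\mu=N$ if and only if*

$$h\ge N\log(1/r)-\sum_i\mathbb E\log\big(1-(X_0^i)^2\big).$$

*This fails for $r\le r_c$. For every $r>r_c$, it holds whenever $0<\kappa\le(1-r)\sqrt{1-r_c/r}$.*

**The linear ring has exceptions.** Take fair $\pm1$ inputs and $r^N=(\sqrt5-1)/2$, so that $r>r_c$. If tanh is replaced by the identity, the state is a linear image of $N$ independent Bernoulli convolutions with ratio $r^N$. Each has dimension below one [1, 8], so the linear ring is not full dimensional. The tanh ring with the same weights is full dimensional at every sufficiently small positive input gain.

## 6 Discussion, Limitations and Conclusion

**Limitations.** The exact laws concern networks without leak, positive Markov inputs, and neurons that distinguish all symbols. They give neither absolute continuity nor finite-resolution error bounds. Theorem 3.2 shows that other matrices can miss (1), but does not compute their dimension.

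**Conclusion.** A tanh ring attains the entropy–contraction bound unless some neurons copy others up to sign. Its dimension is determined by its weights, the input entropy and one stationary average of its activity. No other recurrent matrix with feedback attains the bound for almost all encodings.

## A Proofs and Technical Details

Sections A.1–A.5 work under Assumption 4.1 and use base-two logarithms.

### A.1 Preliminaries and auxiliary lemmas

**Words.** Let $\sigma$ be the shift and let $L<1$ bound all $|(f_s^i)'|$. Put $V_n=U_0\cdots U_{n-1}$ and $S(v)=-\log|f_v'(0)|\in\mathbb R^N$. Bounded distortion and the ergodic theorem give

$$\big|\log|f_v'(x)|-\log|f_v'(y)|\big|\le C|x-y|,\qquad S(uv)=S(u)+S(v)+O(1),\qquad\mathbb E|S(V_n)-n\lambda|_1=o(n).$$

The increments $S(V_{t+1})-S(V_t)$ lie between two positive constants. Let $\mu_s$ be the law of $X_0$ given $U_0=s$. By the Markov property, $X_0$ has law $\mu_{U_0}$ given $(U_t)_{t\ge0}$.

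**Quantizers.** For $b\in\mathbb R^N$, set $Q_b(x)=\lfloor2^{\lceil b\rceil}x\rfloor$ and $\mathsf H(b)=H(Q_bX_0)$. Counting subcells gives

$$H(Q_{b'}Z\mid Q_bZ)\le|(b'-b)_+|_1+N.\tag{4}$$

Shifting the grid, or applying a uniformly bi-Lipschitz map in each coordinate, changes quantized entropy by $O(1)$.

Call $\mu$ *full* if $\mathsf H(mb)=m|b|_1-o(m)$ for every $b\ge0$. By (4), the deficit $|b|_1-\mathsf H(b)$ is nonnegative and nondecreasing up to $O(1)$. So it suffices to check one vector $b$ with positive entries.

**Magnifications.** Let $\varphi(z)=\prod_i(1-|z_i|)_+$. Consider the Radon measures $\tau$ on $\mathbb R^N$ with $\tau(\varphi)=1$. Metrize their vague topology by a metric $\mathrm d\le1$ built from countably many compactly supported Lipschitz test functions. Write $[\nu]_{x,r}$ for the image of $\nu$ under $z\mapsto(z-x)/r$, normalized in this way.

If $x\sim\nu$ and $r$ is fixed, then

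$$\mathbb E\,[\nu]_{x,r}([-R,R]^N)\le C_NR^N\qquad(R\ge1).\tag{5}$$

Indeed, tile space by boxes $B$ with sides $|r|/2$. For $x\in B$ the normalizing mass is at least $2^{-N}\nu(B)$, and the $R|r|$-enlargements of the boxes overlap $O(R^N)$ times. Thus these random magnifications form a tight family.

Call $\delta$ a *period* of $\tau$ if translation by $\delta$ maps $\tau$ to a positive multiple of itself. Proportionality persists under vague limits when both limits are nonzero. Hence the periods form a closed subgroup of $\mathbb R^N$. Likewise, the set $\mathcal P_C$ of normalized measures having a period in

$$\mathcal K_C=\{\delta:\ C^{-1}\le|\delta_i|\le C\text{ for all }i\}$$

is closed.

**Lemma A.1.** *Each coordinate $X_0^i$ has a nonatomic law.*

*Proof.* By (a), there are words $u,u'$ of equal length whose images in coordinate $i$ are disjoint. Fix $z$ and reveal the past backwards in blocks of this length. By injectivity, at each stage at least one of $u,u'$ is incompatible with $X_0^i=z$. Each has conditional probability bounded below, so $\mathbb P(X_0^i=z)=0$. □

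**Lemma A.2 (Gains separate).** *Let $i\ne j$ and $c_i,c_j>0$, and put*

$$\zeta=c_i\log|(f^i_{U_0})'(X_0^i)|-c_j\log|(f^j_{U_0})'(X_0^j)|.$$

*Almost surely, for every $R$, the set $\{n:|\sum_{t<n}\zeta\circ\sigma^t|\le R\}$ has density zero.*

*Proof.* Fix $R\in\mathbb N$. The map $(U,z)\mapsto(\sigma U,z+\zeta(U))$ preserves $\mathbb P\times\mathrm{Leb}$. Birkhoff averages of $1_{\{|z|\le R+1\}}$ converge almost everywhere to an integrable invariant function $g$. It suffices to show that $g=0$.

Otherwise $\int g(U,z)\,dz$ is a positive constant, by ergodicity. The least median $\psi(U)$ of $g(U,\cdot)$ then satisfies $\zeta=\psi\circ\sigma-\psi$. Choose a compact set of probability greater than $1/2$ on which $\psi$ is continuous.

Sample two pasts $\xi,\xi'$ and two futures $\omega,\omega'$ independently. Let $x,y$ be the states produced by $\xi,\xi'$. Each concatenation of a past and a future has a law equivalent to that of $U$. So any two concatenations visit the compact set simultaneously infinitely often, in both time directions. Along forward visits we obtain

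$$\psi(\xi',\omega)-\psi(\xi,\omega)=c_i\log(\Theta^i_{\omega,y})'(x_i)-c_j\log(\Theta^j_{\omega,y})'(x_j).$$

For $t\ge1$, the function $\zeta\circ\sigma^{-t}$ depends only on the past. Backward visits therefore show that the left side is unchanged when $\omega$ is replaced by $\omega'$.

Fix typical $\xi'$ and $\omega\ne\omega'$, and subtract the two identities:

$$c_i\log\frac{(\Theta^i_{\omega,y})'(x_i)}{(\Theta^i_{\omega',y})'(x_i)}=c_j\log\frac{(\Theta^j_{\omega,y})'(x_j)}{(\Theta^j_{\omega',y})'(x_j)}.$$

This holds for $\mu$-almost every $x$, and hence on $K$. Both sides vanish at $y$, so both are nonconstant by (b). This contradicts (c). □

The main step is the following dichotomy.

**Proposition A.3.** *If $\beta:=\liminf_m\mathsf H(m\lambda)/m<h$, then $\mu$ is full.*

Assume $\beta<h$ in Sections A.2–A.4. Let $n_*\to\infty$ along a sequence realizing the liminf. We pass to subsequences freely.

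### A.2 Lost entropy produces tangent words

For a word $v$ and a point $y$, let $\widetilde S$ be $-\log|f_v'(y)|$ rounded down to $n_*^{-1}\mathbb Z^N$. Define

$$J(v,y)=\big(\operatorname{sgn}f_v'(y),\ \widetilde S,\ Q_{\widetilde S+\log n_*}f_v(y)\big).$$

Write $\xi=(U_t)_{t<0}$, $y=X_0$ and $J_n=J(V_n,y)$. Choose $n$ uniformly in $\{1,\dots,n_*\}$, independently of $U$. Given $(n,\xi,J_n)$, draw two independent copies $v,v'$ of $V_n$. Since $J(v,y)=J(v',y)$,

$$\frac{f_{v'}-f_v}{f_v'(y)}=\Theta_{v',y}-\Theta_{v,y}+O(1/n_*)\quad\text{in }C^1(X).\tag{6}$$

Extend both words by a fixed letter to infinite sequences. Along a subsequence, $(\xi,v,v')$ converges in law to a triple $(\xi,\omega,\omega')$.

**Lemma A.4.** $\mathbb P(\omega\ne\omega')>0$.

*Proof.* Fix $M$ with $M(h-\beta)>N$, and put $B_n=H(V_n\mid\xi,J_n)\ge nh-H(J_n)$. The first two components of $J_n$ have entropy $O(\log n_*)$. By (4),

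$$H(J_n)\le\beta n_*+o(n_*)\qquad(n_*-M<n\le n_*).$$

Given $(\xi,V_M,J_n)$, the variable $J(U_M\cdots U_{n-1},X_M)$ has at most $2^N$ values. Its signs are determined, each rounded logarithm has at most two choices, and its spatial grid is no finer than that of $J_n$. The chain rule and stationarity give

$$B_n\le H(V_M\mid\xi,J_n)+B_{n-M}+N.$$

Summing over $M<n\le n_*$ yields

$$\frac1{n_*}\sum_nH(V_M\mid\xi,J_n)\ge M(h-\beta)-N-o(1).$$

Since $V_M$ ranges over a fixed finite set, the first $M$ letters of $v,v'$ differ with probability bounded away from zero. This event is open and closed, so the bound passes to the limit. □

When $\omega\ne\omega'$, condition (b) shows that every coordinate of $G=\Theta_{\omega',y}-\Theta_{\omega,y}$ is a nonzero analytic function. Each vanishes to order at least two at $y$. We can therefore fix $k\in\{2,3,\dots\}^N$ and $c>0$ such that the event

$$\mathcal E=\big\{c|z-y|^k\le|G(z)|\le c^{-1}|z-y|^k\ \text{ for all }z\in X\text{ with }|z-y|_\infty\le c\big\}$$

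has positive probability. Put $q(\xi)=\mathbb P(\mathcal E\mid\xi)$ and, for $t\ge1$,

$$b_t=(k-1)S(V_t),\qquad r_t=2^{-b_t},\qquad\tau_t=[\mu_{U_0}]_{X_0,r_t}.$$

By (5), applied conditionally on $V_t$, the family $(\tau_t)$ is tight.

### A.3 Magnifications do not reveal the word

Let $\vartheta$ be an independent uniform point of $[0,1)^N$, and set $\bar S(v)=\lceil S(v)+\vartheta\rceil$. For fixed $\vartheta$ and $|v|=n$, let $\bar\mu_v$ be the law of $X_n$ given $\bar S(V_n)=\bar S(v)$. After a diagonal extraction, the following limits exist:

$$e_t=\lim_{n_*}\frac1{n_*}\sum_{n=t}^{n_*}\mathbb E\,\mathrm d\Big(\tau_t,\ [\bar\mu_{V_n}]_{X_n,\,f'_{V_n}(X_0)r_t}\Big).$$

**Lemma A.5.** $\frac1T\sum_{t\le T}e_t\to0$.

*Proof.* In this proof, translate all grids by a second independent uniform point of $[0,1)^N$. Entropies are conditional on both shifts, and all estimates are uniform in them.

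*Step 1: an information estimate.* Put

$$Z_{n,m}=\big(\bar S(V_n),\ Q_{\bar S(V_n)+m\lambda}X_n\big),\qquad A_n=H(Z_{n,0}).$$

By (4), $A_n\le\mathsf H(n\lambda)+o(n)$.

The difference $\bar S(U_{-m}\cdots U_{n-1})-\bar S(V_n)$ takes $O(m^N)$ values. It equals $m\lambda+o(m)$ in $L^1$, uniformly in $n$. By (4) and stationarity, $H(Z_{n,m})\le A_{n+m}+o(m)$. Since $Z_{n,m}$ determines $Z_{n,0}$, telescoping gives

$$\limsup_{n_*}\frac1{n_*}\sum_{n\le n_*}H(Z_{n,m}\mid Z_{n,0})\le\beta m+o(m).$$

On the other hand, $2^{\bar S(v)}f_v$ is uniformly bi-Lipschitz in each coordinate, so

$$H(Z_{n,m}\mid Z_{n,0},V_n)\ge H(Q_{m\lambda}X_0\mid U_0)-O(1)\ge\beta m-o(m).$$

Subtracting,

$$\limsup_{n_*}\frac1{n_*}\sum_{n\le n_*}I(V_n;Z_{n,m}\mid Z_{n,0})=o(m).\tag{7}$$

*Step 2: localization in scale.* Condition on $V_n=v$, where $n\ge T$. Then $X_n$ has law $\nu=(f_v)_\#\mu_{v_0}$, and $b_1,\dots,b_T$ are fixed. Let $D(b)$ be the relative entropy of $\nu$ with respect to $\bar\mu_v$ on the grid $Q_{\bar S(v)+b}$. It is nondecreasing in $b$, and

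$$\mathbb E[D(m\lambda)-D(0)]=I(V_n;Z_{n,m}\mid Z_{n,0}).$$

Fix a large integer $R$. For large $T$, choose $m\asymp T$ and $t_0=O(R)$ so that $0\le b_t-R$ and $b_t+R\le m\lambda$ whenever $t_0\le t\le T$. Every coordinate of $b_t$ grows by $2R$ within $O(R)$ steps. Hence

$$\sum_{t=t_0}^T\big(D(b_t+R)-D(b_t-R)\big)\le CR\,\big(D(m\lambda)-D(0)\big).$$

Let $B$ be the cell of $Q_{\bar S(v)+b_t-R}$ containing $X_n$. Divide it into its $2^{2RN}$ cells of $Q_{\bar S(v)+b_t+R}$. Let $\varepsilon_{t,n}$ be the $\ell^1$ distance between the distributions that $\nu(\cdot\mid B)$ and $\bar\mu_v(\cdot\mid B)$ induce on these subcells. The chain rule for relative entropy, Pinsker's inequality and (7) give

$$\lim_{T\to\infty}\limsup_{n_*}\frac1{Tn_*}\sum_{t=t_0}^T\sum_{n=T}^{n_*}\mathbb E\,\varepsilon_{t,n}^2=0.\tag{8}$$

*Step 3: comparison of magnifications.* Centre at $X_n$ and divide by $f_v'(X_0)r_t$. The magnification $\tau$ of $\nu$ is the renormalized image of $\tau_t$ under a coordinatewise monotone map of the form $z+O(r_tz^2)$. By tightness, $\mathrm d(\tau,\tau_t)\to0$ in probability as $t\to\infty$, uniformly in $n$.

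In these coordinates, $B$ has sides comparable to $2^R$, and its subcells have sides comparable to $2^{-R}$. Fix a Lipschitz test function $\psi$ and a box $B_0$ containing the unit neighbourhoods of the supports of $\psi$ and $\varphi$. Outside an event of probability $O_\psi(2^{-R})$, both of the following hold:

- $B_0\subset B$, by the random grid shift.
- The subcell containing $X_n$ has $\nu(\cdot\mid B)$-mass at least $2^{-R-2RN}$, by a union bound.

Divide both conditional measures by the $\varphi$-mass of $\nu(\cdot\mid B)$. Their integrals of $\psi$ then differ by at most

$$C_\psi\big(2^{-R}\tau(B_0)+2^{R+2RN}\varepsilon_{t,n}\big).$$

The same bound for $\varphi$ compares their normalizations. Let $n_*\to\infty$, then $T\to\infty$, then $R\to\infty$. Tightness and (8) prove the lemma. □

### A.4 Proof of Proposition A.3

Let $U^*$ agree with $U$ at nonnegative times and have a conditionally independent past. Let $X_t^*$ be its state and $\xi_t$ its past at time $t$. By Lemma A.1,

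$$\Delta:=\min_i|X_0^i-X_0^{*i}|>0\quad\text{almost surely}.$$

**Lemma A.6 (Approximate periods).** *For every $\eta>0$ there is $C$ such that, for every $\eta'>0$,*

$$\frac1T\sum_{t\le T}\mathbb E\big[q(\xi_t);\ \Delta>\eta,\ \mathrm d(\tau_t,\mathcal P_C)>\eta'\big]\to0.$$

*Proof.* Fix a large $t$. Draw $(n,v,v')$ from the law in Section A.2 conditioned on $\xi=\xi_t$, independently of everything else given $\xi_t$. Each of $v,v'$ is a Markov continuation of $U_{t-1}$. So, given $n$, each of $V_tv$ and $V_tv'$ has the same joint law with $X_0$ as $V_{t+n}$.

Define

$$\widetilde\tau=[\bar\mu_{V_tv}]_{f_v(X_t),\,f'_{V_tv}(X_0)r_t},$$

and define $\widetilde\tau'$ in the same way using $v'$. The expected distance of each from $\tau_t$ tends to $e_t$.

The points $f_{V_t}(0)$ and $X_t$ are within $O(L^t)$ of $y=X_t^*$. By (6), $f'_{v'}/f'_v=1+O(L^t+1/n_*)$ at both points. The random shift $\vartheta$ therefore gives $\bar S(V_tv)=\bar S(V_tv')$ outside an event of probability $O(L^t+1/n_*)$.

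When this equality holds, $\widetilde\tau$ and $\widetilde\tau'$ magnify the same measure. Thus $\widetilde\tau'$ is proportional to the image of $\widetilde\tau$ under $z\mapsto(z-\delta)/\rho$, where

$$\rho=1+O(L^t+1/n_*),\qquad\delta=\frac{f_{v'}(X_t)-f_v(X_t)}{f'_{V_tv}(X_0)\,r_t}.$$

Fix $C$, $\eta'$ and a compact set $\mathcal C$ of normalized measures. Compactness and the persistence of proportionality give $\eta''>0$ with the following property. If the relation above holds with $\tau_t\in\mathcal C$ and $\delta\in\mathcal K_C$, and if $|\rho-1|_\infty$, $\mathrm d(\widetilde\tau,\tau_t)$ and $\mathrm d(\widetilde\tau',\tau_t)$ are at most $\eta''$, then $\mathrm d(\tau_t,\mathcal P_C)\le\eta'$. Hence, for large $t$,

$$\limsup_{n_*}\mathbb P\big(\delta\in\mathcal K_C,\ \mathrm d(\tau_t,\mathcal P_C)>\eta'\big)\le\mathbb P(\tau_t\notin\mathcal C)+2e_t/\eta''+O(L^t).\tag{9}$$

The convergence in law of $(\xi_t,v,v')$ holds jointly with $(X_0,X_0^*,\tau_t)$. This follows from conditional independence: the law of $\xi_t$ is fixed, so bounded functions of $\xi_t$ can be approximated in $L^1$ by continuous ones. By (6), $\delta$ converges jointly in law to

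$$\delta_\infty=\frac{G(X_t)}{\Theta'_{\omega,y}(X_t)\,f'_{V_t}(X_0)\,r_t}.$$

The denominator has modulus comparable to $|f'_{V_t}(0)|^k$. On $\mathcal E$, for large $t$, the numerator has modulus comparable to

$$|X_t-X_t^*|^k\asymp|f'_{V_t}(0)|^k\,|X_0-X_0^*|^k.$$

So $\delta_\infty\in\operatorname{int}\mathcal K_C$ on $\mathcal E\cap\{\Delta>\eta\}$, for some $C=C(\eta)$ independent of $t$.

By the portmanteau theorem, the expectation in the lemma is bounded by the right side of (9). Average over $t$, apply Lemma A.5, and then enlarge $\mathcal C$. □

*Proof of Proposition A.3.*

*Step 1: a limiting magnification.* Choose $t$ uniformly in $\{1,\dots,T\}$. The variables

$$\Delta,\quad\sigma^tU^*,\quad(q(\xi_{t+j}))_{j\ge0},\quad(\tau_{t+j})_{j\ge0}$$

are jointly tight. Take any subsequential limit in law as $T\to\infty$, and denote its components by hats. Then $\hat\Delta>0$, the sequence $\hat U$ is a copy of $U$, and the third component is $(q(\hat\xi_j))_j$.

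By bounded distortion, $r_{t+j}/r_t$ converges jointly to

$$\hat r_j=|f'_{\hat V_j}(\hat X_0)|^{k-1}.$$

Hence $\hat\tau_j=[\hat\tau_0]_{0,\hat r_j}$. By Lemma A.6, there is almost surely a finite $C$, depending only on $\hat\Delta$, such that $\hat\tau_j\in\mathcal P_C$ whenever $q(\hat\xi_j)>0$.

By the ergodic theorem, these indices $j$ have positive density. For each of them, $\hat\tau_0$ has a period $\hat r_j\delta_j$ with $\delta_j\in\mathcal K_C$.

*Step 2: every vector is a period.* These periods tend to zero. They therefore eventually lie in the identity component of the period group, which is a linear subspace.

Suppose that this subspace lies in a hyperplane $\sum_i\theta_iz_i=0$. At $z=\hat r_j\delta_j$, the largest term $|\theta_iz_i|$ is nonzero and is at most $N$ times another term. So, for some $i\ne l$, the quantity $\log(\hat r_j^i/\hat r_j^l)$ is bounded on a set of indices of positive upper density. This contradicts Lemma A.2 with coefficients $k_i-1$ and $k_l-1$.

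Thus every vector is a period. The multipliers form a continuous positive character of $\mathbb R^N$, so $\hat\tau_0=c\,e^{\langle\theta,z\rangle}dz$ for some random $c>0$ and $\theta\in\mathbb R^N$.

*Step 3: full entropy.* Let $m_t=\int\varphi((z-X_0)/r_t)\,d\mu_{U_0}(z)$. This sequence is nonincreasing and at most one. The ratio $m_{t+1}/m_t$ converges in law to

$$\int\varphi(z/\hat r_1)\,d\hat\tau_0(z)\le\prod_i\hat r_1^i.$$

The inequality holds because $\int(1-|z|)_+\cosh(\theta_irz)\,dz$ is nondecreasing in $r\ge0$.

Since this applies to every subsequential limit, Fatou's lemma and telescoping give

$$-\mathbb E\log m_T\ge T\,|(k-1)\lambda|_1-o(T).$$

On the cell of $Q_{b_T+1}$ containing $X_0$, the integrand defining $m_T$ is at least $2^{-N}$. Together with (4), this gives

$$-\mathbb E\log m_T\le H(Q_{b_T+1}X_0\mid V_T)+N\le\mathsf H\big(T(k-1)\lambda\big)+o(T).$$

Therefore $\mu$ is full. □

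### A.5 Proof of Theorem 4.2

**The measure.** Exact dimensionality follows from [5]. Order the exponents so that $\lambda_1\le\dots\le\lambda_N$. Put $\Lambda_j=\lambda_1+\dots+\lambda_j$, and take the largest $j\ge0$ with $\Lambda_j\le h$.

Assumption 4.1 passes to subsets of coordinates. The marginal on the first $j$ coordinates is full: either Proposition A.3 applies to it, or its value of $\beta$ is at least $h\ge\Lambda_j$. This proves (2) if $j=N$.

Otherwise put $\lambda_*=\lambda_{j+1}$. Bounded distortion, (4) and fullness of the first $j$ coordinates give

$$H(Q_{m\lambda}X_m\mid V_m)=o(m),\qquad H(Q_{m\lambda_*\mathbf 1}X_m\mid V_m)=m(j\lambda_*-\Lambda_j)+o(m).\tag{10}$$

Adding $H(V_m)=mh+O(1)$ yields

$$\mathsf H(m\lambda_*\mathbf 1)\le m(h+j\lambda_*-\Lambda_j)+o(m).$$

For the reverse inequality, keep only the first $j+1$ coordinates. Then (10) still holds. Also $\beta\ge h$, since otherwise Proposition A.3 would give $\beta=\Lambda_{j+1}>h$. Hence

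$$\mathsf H(m\lambda_*\mathbf 1)\ge\mathsf H(m\lambda)+H(Q_{m\lambda_*\mathbf 1}X_m\mid Q_{m\lambda}X_m,V_m)\ge m(h+j\lambda_*-\Lambda_j)-o(m).$$

So $\dim\mu=j+(h-\Lambda_j)/\lambda_*$, which is (2).

**The attractor.** Let $s_*$ be the right side of (3). Suppose that $b\in[0,1]^N$ and $\mathsf P(b)>0$. Give the words in $\mathcal A^n$ i.i.d. weights proportional to $2^{-\langle b,S(v)\rangle}$. This system satisfies Assumption 4.1. Its entropy $h_n$ and exponent vector $\lambda^{(n)}$ satisfy

$$h_n-\langle b,\lambda^{(n)}\rangle=n\mathsf P(b)+o(n)>0$$

for large $n$. By (2), $\dim_HK\ge|b|_1$. Since $\mathsf P$ decreases strictly along rays, $\dim_HK\ge s_*$.

Now let $s_*<s\le N$ and $l=\lceil s\rceil$. Let $\mathcal B$ consist of the permutations of the vector with $l-1$ entries equal to $1$, one entry equal to $s-l+1$, and the rest zero. Every $b\in\mathcal B$ has $\mathsf P(b)<0$, so

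$$\sum_{b\in\mathcal B}\sum_v2^{-\langle b,S(v)\rangle}<\infty.$$

Read each past backwards until the $l$-th largest entry of $|f_v'(0)|$ first falls below $\varepsilon$. That entry is then comparable to $\varepsilon$. The resulting boxes $f_v(X)$ cover $K$. Each needs $O(\varepsilon^{-s}2^{-\langle b,S(v)\rangle})$ cubes of side $\varepsilon$, for some $b\in\mathcal B$. Hence $\overline{\dim}_MK\le s$. □

### A.6 Proof of Theorem 4.3

Take $\mathcal A=\Sigma^p$. The block input is again a positive Markov chain, and the $p$-step maps are diagonal. Two blocks differing only in their last symbol give different values at every point, in every coordinate. This proves (a), so Lemma A.1 applies to all neurons.

**Condition (b).** Following one coordinate around its cycle gives maps $g_t(z)=\tanh(u_tz+c_t)$. The weights $u_t\ne0$ do not depend on the input, and the sequence $(c_t)$ determines the input.

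Let $\Theta_t$ be the linearizer of $g_t,g_{t+1},\dots$. Write $\simeq$ for equality up to an invertible affine map on the left. The relation $\Theta_t\simeq\Theta_{t+1}\circ g_t$ extends $\Theta_t$ analytically to $\mathbb R$, with

$$0<\Theta_t'(z)\le Ce^{-2|u_tz|}.\tag{11}$$

Suppose that a second sequence $(c_t^*)$ gives $\Theta_0^*\simeq\Theta_0$. Put $d=\tanh(c_0-c_0^*)$. The addition formula for tanh gives

$$\Theta_1\Big(\frac{x+d}{1+dx}\Big)\simeq\Theta_1^*(x)\qquad(|x|<1).$$

If $d\ne0$, continue this identity along the real axis towards $-1/d$. By (11), the derivative of the left side tends to zero, while that of the right side has a nonzero limit. Thus $d=0$ and $\Theta_1\simeq\Theta_1^*$. By induction, $c_t=c_t^*$ for all $t$.

**Condition (c).** Suppose that $\Phi(x_i)=\Phi^*(x_j)$ on $K$. We show that $i$ and $j$ are twins.

*Step 1: invariant curves.* Call a closed subset of $\mathbb R^2$ an *arc* if it is the graph of an analytic diffeomorphism between open intervals. Two arcs sharing an infinite compact set coincide. Indeed, they agree on their common domain by analyticity, and closedness prevents one domain from ending inside the other.

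Let $K_t=\{(x_{\pi^ti},x_{\pi^tj}):x\in K\}$. These compact sets are infinite by Lemma A.1. The same lemma gives $x\in K$ with $\Phi'(x_i)\,(\Phi^*)'(x_j)\ne0$. For a sufficiently long suffix $v$ of a past coding $x$, both $\Phi\circ f_v^i$ and $\Phi^*\circ f_v^j$ have nonvanishing derivative on $\mathbb R$. Therefore

$$\Gamma_0=\{(z,z^*):\Phi(f_v^i(z))=\Phi^*(f_v^j(z^*))\}$$

is an arc containing $K_0$.

Write $g_{l,s}(z)=\tanh(w_lz+a_l(s))$. Inductively, let $\Gamma_{t+1}$ be the preimage of $\Gamma_t$ under $g_{\pi^ti,s}\times g_{\pi^tj,s}$. A monotone graph meets an open rectangle in a connected set, so $\Gamma_{t+1}$ is an arc. It contains $K_{t+1}$, and hence does not depend on $s$. For the same reason, $\Gamma_p=\Gamma_0$.

Changing $s$ translates this preimage by a vector with two nonzero entries. Each $\Gamma_t$ is invariant under such a translation, so it is the graph of a diffeomorphism $\gamma_t$ of $\mathbb R$. We obtain

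$$\gamma_t\circ g_{\pi^ti,s}=g_{\pi^tj,s}\circ\gamma_{t+1}\quad\text{on }\mathbb R.\tag{12}$$

In particular, $\gamma_t$ maps $(-1,1)$ onto itself.

*Step 2: the curves are diagonals.* Let $\epsilon_t$ be the sign of $\gamma_t'$, and define $\psi$ by $\epsilon_t\gamma_t(\tanh z)=\tanh\psi(z)$. The map $\epsilon_t\gamma_t$ fixes $1$ and has positive derivative there. Hence $\psi(z)-z$ has a finite limit as $z\to+\infty$.

Comparing (12) for two distinct symbols gives $\psi(z+d)=\psi(z)+d^*$ with constants $d\ne0$ and $d^*$. The limit forces $d=d^*$. Then $\psi(z)-z$ is periodic and convergent, so it is constant.

By (12), $\gamma_{t+1}$ is affine. Since it preserves $(-1,1)$, it equals $\epsilon_{t+1}\mathrm{id}$. This holds for all $t$, and for $\gamma_0=\gamma_p$. Substituting into (12) gives Definition 2.2.

Finally, the discarded neurons are signed copies of the retained ones. Deleting them is a bi-Lipschitz map on $K$, so it preserves all the dimensions. □

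### A.7 Proofs of Theorem 3.1 and Corollary 5.1

For a ring, $p=N$ and the block entropy rate is $Nh$. During one block, each coordinate passes once through every neuron. By stationarity, every block exponent equals

$$-\sum_i\Big(\log|w_i|+\mathbb E\log\big(1-(X_0^i)^2\big)\Big).$$

The Lipschitz constant of a diagonal map on $X$ is the largest supremum of its coordinate derivatives in modulus. Bounded distortion and the ergodic theorem therefore identify the displayed quantity with $N|\chi|$. Theorem 4.3 and (2) give $\dim\mu=\min\{N_0,h/|\chi|\}$.

The criterion in Corollary 5.1 is $h\ge N|\chi|$. The activity is not almost surely zero, so $|\chi|>\log(1/r)$, which excludes $r\le r_c$. Conversely, $|X_0^i|\le\kappa/(1-r)$. The stated bound on $\kappa$ gives $r(1-(X_0^i)^2)\ge r_c$, and hence $|\chi|\le h/N$. □

### A.8 Proof of Theorem 3.2

Let $I$ be the vertex set of a shortest cycle, and let $\Pi$ be the coordinate projection onto $I$. The cycle has no chords, so the principal submatrix $W_I$ has $D:=|\det W_I|\in(0,1)$. Choose the alphabet so that

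$$\log|\Sigma|\ge(N/\ell)\log(2/D).$$

For small $\theta>0$, put $x_i^*=0$ on $I$ and $x_i^*=\sqrt{1-\theta}$ elsewhere. Put $a^*=\operatorname{artanh}x^*-Wx^*$. Consider the open set of encodings satisfying

$$\|a(s)-a^*\|<(1-\|W\|)\rho\qquad\text{for all }s.$$

The closed ball of radius $\rho$ about $x^*$ is forward invariant and contains $K$. For small $\rho$, it lies in $X$, and every Jacobian on it has the form $EW$ with $E$ diagonal and $\|E-\Pi\|\le2\theta$.

**The bound equals $N$.** The operator $\wedge^\ell(\Pi W)$ has range spanned by $e_I=\bigwedge_{i\in I}e_i$, and it sends $e_I$ to $\det(W_I)e_I$. For small $\theta$, all the operators $\wedge^\ell(EW)$ therefore preserve a fixed narrow double cone about $e_I$. On that cone they multiply the modulus of the $e_I$ component by at least $D/2$.

Every $n$-step map thus has Lipschitz constant at least $(D/2)^{n/\ell}$. The exponent $\chi$ exists by the subadditive ergodic theorem, is finite, and satisfies $h/|\chi|\ge N$.

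**The dimension is at most $\ell+\eta$.** Each $F_s$ maps a subset of the ball of diameter $\varepsilon$ into a box with $\ell$ sides at most $\varepsilon$ and the remaining sides at most $2\theta\varepsilon$. This image splits into at most $C_N\theta^{-\ell}$ sets of diameter at most $\theta\varepsilon$. Iterating gives

$$\overline{\dim}_M(K)\le\ell+\frac{\log(C_N|\Sigma|)}{\log(1/\theta)}.$$

The alphabet was fixed before $\theta$, so the last term is below $\eta$ for small $\theta$. □
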